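\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lin}[1]{\langle #1\rangle}
\DeclareMathOperator{\agg}{agg}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Sparsified SGD with Multiscale Memory:\\
Nonsmooth Convex Optimization at the\\ Communication Cost of Mean Estimation}
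\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $W$ workers each compute $T$ stochastic gradients in parallel, the best possible error on a convex Lipschitz problem is of order $1/\sqrt{WT}$. We ask how much the workers must upload to attain it. For linear objectives in dimension $d$ this is mean estimation, which takes about $d$ bits per worker. For general convex objectives, the known methods with this rate upload an amount that grows polynomially with $T$.

We show that $\tilde\cO(Wd)+\poly(d,\log WT)$ bits in total suffice, as soon as $T\ge\poly(d,\log W)$. The rate is optimal up to a constant factor. We assume no smoothness, no strong convexity, and no similarity between the objectives of the workers. Since $\Omega(Wd)$ bits are necessary, general stochastic convex optimization needs no more upload than mean estimation, up to logarithms and an additive term polynomial in $d$. The algorithm is a sparsified SGD that keeps one memory vector per time scale and runs in a metric learned along the way. Its compression errors are too large for a perturbation analysis, and we control them by an entropy inequality.
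\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{eq:problem}
 f^\star:=\min_{x\in Q}f(x),\qquad f(x):=\frac1W\sum_{w=1}^W f^w(x),
\end{equation}
where $Q\subset\R^d$ is a known closed convex set of diameter at most $R$ and each $f^w\colon\R^d\to\R$ is convex. Worker $w$ has a stochastic gradient oracle. At any point $x$ it returns, with fresh randomness, a vector $g$ such that
\begin{equation}\label{eq:oracle}
 \E g\in\partial f^w(x),\qquad \E\norm{g}^2\le G^2 .
\end{equation}
Stochastic gradient descent (SGD) reaches accuracy $\varepsilon$ with $\cO(G^2R^2/\varepsilon^2)$ oracle calls. A parallel method has \emph{linear speedup} if it does so in the time of $\cO(G^2R^2/(W\varepsilon^2))$ calls. The main obstacle in practice is the cost of uploading gradients.

Stich, Cordonnier and Jaggi~\cite{SCJ} proved that SGD keeps its asymptotic rate when only $k$ of the $d$ coordinates are transmitted per step, provided the rest is stored in a memory vector and sent later. This raises the question of how far the upload can be reduced. Their analysis needs smoothness, because the memory delays information and smoothness is what makes a delay harmless. Moreover, the permitted delay is limited, so the total upload still grows polynomially in $1/\varepsilon$. On the other side, estimating a mean, which is the linear case of~\eqref{eq:problem}, takes only about $d$ bits per worker.

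In this paper we show that the cost of mean estimation is, up to logarithmic factors and an additive $\poly(d,\log\frac W\varepsilon)$, the cost of \emph{every} problem of the form~\eqref{eq:problem}. With enough workers, the average worker uploads the equivalent of polylogarithmically many gradients during the entire run.

\subsection{Related Work}

Quantization and sparsification were developed in~\cite{Seide,QSGD,Wangni}, among many others. If every gradient is compressed separately to $k$ bits, the number of oracle calls must grow by a factor of order $d/k$~\cite{ACMT}. Memory removes this factor for smooth objectives~\cite{SCJ}. Accelerated variants appear in~\cite{He,ADEF}; for $L$-smooth convex objectives their guarantees require at least order $d\sqrt{LR^2/\varepsilon}$ coordinates per worker. Without smoothness the factor $d/k$ reappears in the analysis of error feedback~\cite{KRSJ}, and there is a matching lower bound for a class of first-order methods with worst-case contractive compressors~\cite{SafeEF}.

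A second approach is to communicate less often. Few rounds suffice if the losses of individual samples are smooth and well conditioned~\cite{ZDW,DSVRG}, but not in general~\cite{Nem,WBSS}. Under~\eqref{eq:oracle} with $G=R=1$, nearly optimal sample size is attained in $\cO(d^{1/4}/\varepsilon)$ rounds by randomized smoothing~\cite{DBW}, and in $\tilde\cO(d^{1/3}/\varepsilon^{2/3})$ rounds by ball acceleration~\cite{ReSQue}. Even at one vector per round, the upload is polynomial in $1/\varepsilon$. Cutting-plane methods need only $\tilde\cO(d)$ rounds, but their known analyses lose a factor polynomial in $d$ in the sample size; see~\cite{MOSZ}. Passing a single SGD iterate from worker to worker is cheap, but gives no parallel speedup.

Bit complexities that are polylogarithmic in $1/\varepsilon$ are known when the workers have exact access to their functions~\cite{TL,VWW,Ghadiri}, where sample efficiency is not an issue. Lower bounds for mean estimation are proved in~\cite{BGMNW,BHO}, and~\cite{Kim} applies such bounds to optimization.

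Our construction uses several known ideas. Releasing noisy sums over dyadic blocks is the tree mechanism of differential privacy~\cite{DNPR,CSS}. Several momenta with different lifetimes are used in~\cite{AggMo}, and resampling a momentum is the thermostat of~\cite{Andersen}. Our entropy argument is a form of the Clausius inequality from thermodynamics. Our averaging argument is a form of the virial theorem; averages of Hamiltonian trajectories are used for optimization in~\cite{Ham}. Compressors with Gaussian error are studied in~\cite{HLLD}. We handle different local objectives with shifts, as in~\cite{DIANA}. The metric is learned by space dilation and ellipsoidal rounding~\cite{Shor,GLS}.

\subsection{Contributions}

\paragraph{Model.} A protocol runs in synchronous rounds. In each round the server broadcasts, all workers make the same number of oracle calls in parallel, and each worker has a time slot in which it may send a message or stay silent. The server may end the run after any slot, and it produces the output. We write $T$ for the number of oracle calls per worker and $B$ for the total number of bits uploaded by all workers. Every message is charged for a header naming its sender and its round. As in~\cite{He,ADEF}, the broadcasts are not charged.

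\paragraph{Results.} We give an algorithm that reaches accuracy $\varepsilon$ with probability $9/10$, using
\begin{equation}\label{eq:intro}
 T=\cO\Big(\frac{G^2R^2}{W\varepsilon^2}\Big)+\poly(d,\ell),\qquad
 B=\cO(Wd\,\ell^5)+\poly(d,\ell),
\end{equation}
where $\ell=\cO(\log(2WdGR/\varepsilon))$. The first term of $T$ is optimal up to a constant, and for such $T$ the first term of $B$ is optimal up to the logarithms. To our knowledge, no earlier method for~\eqref{eq:problem}--\eqref{eq:oracle} combines linear speedup with an upload that is polylogarithmic in $1/\varepsilon$.

The exponents in the additive terms are absolute constants, but they are large and we do not optimize them. Thus~\eqref{eq:intro} holds for all $W$ and $d$, while it matches the lower bound only when $W\ge\poly(d,\ell)$.

Section~\ref{sec:alg} presents the method and the results. Section~\ref{sec:outline} reduces the main theorem to five lemmas, which are proved in the appendix.

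\section{SGD with Multiscale Memory}\label{sec:alg}

Fix an accuracy $0<\varepsilon\le GR$ and a failure probability $0<\beta<1$. We set
\[
 \ell:=\log_2\frac{2WdGR}{\beta\varepsilon},
\]
and write $\poly$ for any quantity that is at most $(2d\ell/\beta)^{C}$ for an absolute constant $C$. Note that $\log\poly=\cO(\ell)$. The notation $\cO(\cdot)$ hides only absolute constants.

\subsection{A Sparsification Operator with Gaussian Error}

In the following operator the workers send a few random coordinates. The server measures how much noise this has caused and completes it to a prescribed variance.

\begin{definition}[Sparse aggregation]\label{def:agg}
Let $\theta>0$ and $0<\gamma\le\frac12$, and let worker $w$ hold $z^w\in\R^d$. For every $i$ with $z_i^w\ne0$, let $a_i^w$ be the largest integer power of two that is at most $\min\{\gamma\sqrt\theta,\ \theta/(4|z_i^w|)\}$. The worker draws independently
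\[
 n_i^w\sim\mathrm{Poisson}\big(|z_i^w|/(Wa_i^w)\big),
\]
and sends the \emph{entry} $(i,\sign z_i^w,a_i^w,n_i^w)$ if $n_i^w>0$. The server forms the vector $\agg_\theta(z^1,\dots,z^W)$ with coordinates
\[
 \sum_w \sign(z_i^w)\,a_i^wn_i^w+\zeta_i\Big(\theta-\sum_w (a_i^w)^2n_i^w\Big)_+^{1/2},\qquad \zeta\sim\cN(0,I).
\]
\end{definition}

\begin{lemma}\label{lem:agg}
Fix $z^1,\dots,z^W$ with mean $\bar z$.
\begin{enumerate}
\item[(i)] The law of $\agg_\theta(z^1,\dots,z^W)$ is within total variation distance $\cO(d\gamma)$ of $\cN(\bar z,\theta I)$.
\item[(ii)] For any decomposition $z^w=\dot z^w+\ddot z^w$, the expected total number of entries is
\[
 \cO\Big(\mathsf X+\frac{d}{\gamma^2}+\frac{\sqrt{Wd}}{\gamma}\,\mathsf Y\Big),\quad\text{where}\quad
 \mathsf X:=\frac1{W\theta}\sum_w\norm{\dot z^w}^2,\quad
 \mathsf Y:=\frac1{W\sqrt\theta}\sum_w\norm{\ddot z^w}.
\]
\end{enumerate}
\end{lemma}

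In our applications $\dot z^w$ is sampling noise, and $\mathsf Y$ and $1/\gamma$ are at most $\poly$. The number of entries is then $\cO(\mathsf X)+\sqrt W\poly$.

\subsection{Why the Memory Needs Many Scales}

This subsection is informal motivation. Suppose that there are $N$ steps with mini-batches of size $b$. The sampling noise in a worker's sum of $2^j$ consecutive mini-batch gradients has squared norm about $2^jG^2/b$. By Lemma~\ref{lem:agg}, aggregating all $N/2^j$ such sums costs about $NG^2/(b\theta)$ entries, whatever $j$ is. A budget of $Wd$ entries per scale therefore allows $\theta\approx NG^2/(bWd)$.

At this noise level the error of a \emph{single} message is as large as the sampling error of the whole run. Such errors must not add up. We therefore discard each message as soon as a message about a longer block covers the same gradients. Only $\log N$ messages are in use at any time. Even so, the iterates do not stay close to those of an uncompressed method. We show instead that the Gaussian errors act like a heat bath at a fixed temperature, from which the iterates can draw only a bounded amount of energy.

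For a nonsmooth objective this scheme needs $N\approx G^2R^2/\varepsilon^2$ steps, which would destroy the speedup. The second half of the method reduces $N$ to $\poly$. It smooths the objective and learns coordinates in which a sublevel set is round. We can afford to learn them only for a level well above $\varepsilon$, and we show that this is enough.

\subsection{Algorithm and Convergence Results}

Algorithm~\ref{alg:epoch} describes one epoch. It has parameters $N=2^J$, $b$, $\eta$, $\theta$, $\gamma$, and uses the weights $c_j:=2-(j+1)/J$. The \emph{shifts} $q^w$, with mean $\bar q$, are vectors known to the server. After line~\ref{line:mem}, the memory $m^{w,\nu}$ is the sum of the last $2^\nu$ shifted gradients of worker $w$.

\begin{algorithm}[t]
\caption{\textsc{Multi-Mem-SGD} (one epoch, started at $x_{\rm in}$)}\label{alg:epoch}
\begin{algorithmic}[1]
\State Draw $x_0\sim\cN(x_{\rm in},\eta^2\theta I)$, $u^J\sim\cN(0,\theta I)$, and $u^j\sim\cN(0,\frac\theta JI)$ for $0\le j<J$
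\For{$t=1,\dots,N$}
 \State Broadcast $x_t\gets x_{t-1}+\eta\sum_{j=0}^Ju^j$
 \State Worker $w$ computes the mean $g_t^w$ of $b$ stochastic gradients at $x_t$
 \If{$t<N$}
  \State $\nu\gets$ the largest integer such that $2^\nu$ divides $t$
  \State Worker $w$ sets $m^{w,\nu}\gets g_t^w-q^w+\sum_{j<\nu}m^{w,j}$\label{line:mem}
  \State $u^\nu\gets-\agg_{\theta/J}(c_\nu m^{1,\nu},\dots,c_\nu m^{W,\nu})-c_\nu2^\nu\bar q$
  \State Redraw $u^j\sim\cN(0,\frac\theta JI)$ for all $j<\nu$
 \EndIf
\EndFor
\State \Return $\bar x=\frac1N\sum_{t=1}^Nx_t$
\end{algorithmic}
\end{algorithm}

To describe the full method, rescale so that $G=R=1$ and $0\in Q$. Let $x^\star$ solve~\eqref{eq:problem}, and put
\[
 F^w:=f^w+2\dist(\cdot,Q),\qquad \varphi:=\frac1W\sum_wF^w-f^\star .
\]
From now on the oracles are those of $F^w$, and their second moments are at most $9$. The function $\varphi$ is convex and $3$-Lipschitz, $\varphi(x^\star)=0$, and
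\begin{equation}\label{eq:penalty}
 \varphi(x)\ge f(\mathrm{proj}_Q\,x)-f^\star+\dist(x,Q)\ge0 .
\end{equation}
Let $Z\in\R^d$ have density proportional to $e^{-\norm z}$. For an invertible matrix $M$ and a function $\psi$, define
\[
 \psi_M(x):=\E\,\psi(x+MZ),\qquad \norm{u}_M:=\norm{M^{-1}u}.
\]
Algorithm~\ref{alg:main} uses $n:=\lceil11d\ell\rceil$ and $D:=100\rho d\sqrt n$, where $\rho=\cO(d+\ell)$ is given by Lemma~\ref{lem:smooth}. The number $2\le\Pi\le\poly$ is fixed in the proof. There are three subroutines.
\begin{itemize}
\item \textsc{Solve}$(s,\delta,r,\beta')$ minimizes $\varphi_{sM}$ to accuracy $\delta$, with failure probability $\beta'$. It runs epochs of Algorithm~\ref{alg:epoch} in the coordinates given by $M$. The factor $r$ trades samples for communication. Its parameters are listed in the proof of Lemma~\ref{lem:solve}.
\item \textsc{Estimate} approximates the matrix $Y:=\E\big[M^\top\nabla\varphi(x+MZ)\,Z^\top\big]$ by sampling and sparse aggregation; see the proof of Lemma~\ref{lem:estimate}.
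\item In \textsc{Shift}, worker $w$ averages stochastic gradients at independent points $x+MZ$. It uses as many as the next call of \textsc{Solve} will use. It rounds the coordinates of the average to multiples of $\varepsilon/d$ and sends the result $q^w$, which counts as $d$ entries.
\end{itemize}

\begin{algorithm}[t]
\caption{The full method (for $G=R=1$)}\label{alg:main}
\begin{algorithmic}[1]
\State $x\gets0$, \ $M\gets I/D$, \ $\Delta\gets8$; \ \textsc{Shift}
\While{$\Delta>\Pi\varepsilon$}
 \State $x\gets\textsc{Solve}\big(1,\ \Delta/(432D)^2,\ n,\ \beta/(8n)\big)$
 \State $\hat Y\gets\textsc{Estimate}$; \ $\hat y\gets$ a longest column of $\hat Y$
 \If{$\norm{\hat y}\le\Delta/(10d)$}
  \State $\Delta\gets\Delta/2$; \ \textsc{Shift}
 \Else
  \State $M\gets M\big(I-\frac12\hat y\hat y^\top/\norm{\hat y}^2\big)$
 \EndIf
\EndWhile
\State $x\gets\textsc{Solve}(\varepsilon/\Delta,\ \varepsilon/2,\ 1,\ \beta/4)$
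\State \Return $\hat x=\mathrm{proj}_Q\,x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let the $f^w$ be convex and let the oracles satisfy~\eqref{eq:oracle}. Algorithm~\ref{alg:main}, stopped if it exhausts the budgets below, returns $\hat x\in Q$ with $f(\hat x)-f^\star\le\varepsilon$ with probability at least $1-\beta$. It uses $\poly$ rounds, and
\[
 T=\cO\Big(\frac{G^2R^2}{\beta W\varepsilon^2}\Big)+\poly,\qquad
 B=\cO\Big(\frac{Wd\,\ell^5}{\beta}\Big)+\poly .
\]
\end{theorem}

The matching lower bound is the known one for mean estimation~\cite{BGMNW,BHO}. Appendix~\ref{app:lower} verifies it in our model, where workers may stay silent.

\begin{proposition}\label{prop:lower}
Let $Q$ be a ball of diameter $R$. Suppose that a protocol with budgets $T$ and $B$ has error at most $\varepsilon$ with probability at least $9/10$ whenever all $f^w$ equal the same linear function and~\eqref{eq:oracle} holds. Then
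\[
 \varepsilon\ge\frac{GR}{100+50\sqrt{T\min\{W,(B+1)/d\}}} .
\]
\end{proposition}

\begin{remark}[The whole trade-off]
If all $f^w$ are equal, Theorem~\ref{thm:main} can be applied to any subset of the workers. Together with Proposition~\ref{prop:lower}, this shows that for all $T,B\ge\poly(d,\log WT)$ the minimax error is
\[
 \tilde\Theta\bigg(\frac{GR}{\sqrt{T\min\{W,\,B/d\}}}\bigg).
\]
\end{remark}

\begin{remark}[Strong convexity]
Let $f$ be $\mu$-strongly convex on $Q$. Every point of $Q$ has error $\cO(G^2/\mu)$, and a point with error $2\varepsilon'$ is within distance $2\sqrt{\varepsilon'/\mu}$ of $x^\star$. Apply Theorem~\ref{thm:main} to the intersection of $Q$ with this ball, with $\varepsilon'=2^k\varepsilon$ and $\beta=\frac1{20(k+1)^2}$, for $k$ decreasing to $0$. Summing over $k$ gives success probability $9/10$ with $T=\cO\big(\frac{G^2}{\mu W\varepsilon}\big)+\poly$ and $B=\tilde\cO(Wd)+\poly$. This is the rate of~\cite{SCJ}, with linear speedup and without smoothness.
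\end{remark}

\section{Proof Outline}\label{sec:outline}

The proofs of the lemmas are in Appendix~\ref{app:proofs}.

\paragraph{Virtual momenta.}
We first study an \emph{ideal} epoch, in which $\agg_{\theta/J}$ returns the exact mean plus independent $\cN(0,\frac\theta JI)$ noise. The objective is $F=h+\frac\mu2\norm{\cdot}^2$, where $h$ is convex and $\Lambda$-Lipschitz. It has minimizer $x_F$ and minimum $F^\star$. We assume that $g_t:=\frac1W\sum_wg_t^w$ depends on the past only through $x_t$, has conditional mean in $\partial F(x_t)$, and has conditional variance at most $9/(Wb)$.

Put $S_t:=\sum_{i\le t}g_i$. For $0\le t<N$ and $0\le j\le J$ put $t_j:=2^j\lfloor t/2^j\rfloor$, so that $t_0=t$ and $t_J=0$. Let $\alpha_j:=J^{-1/2}$ for $j<J$, and $\alpha_J:=1$. By induction on $t$, after step $t$ the registers are
\[
 u^J=\xi_0^J,\qquad u^j=\alpha_j\xi^j_{t_j}-c_j(S_{t_j}-S_{t_{j+1}})\quad(j<J),
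\]
where $\xi_i^j\sim\cN(0,\theta I)$ is drawn at time $i$, independently of everything before it. Since $c_j=\sum_{i>j}\alpha_i^2$, exchanging the order of summation gives
\begin{equation}\label{eq:momenta}
 v_t:=\sum_{j=0}^Ju^j=\sum_{j=0}^J\alpha_jp_t^j,\qquad\text{where}\quad p_t^j:=\xi^j_{t_j}-\alpha_j(S_t-S_{t_j}).
\end{equation}
The server knows $v_t$, but not the individual momenta $p_t^j$. In terms of the state $(x,p)$, with $p=(p^0,\dots,p^J)$, step $t$ consists of three moves:
\begin{enumerate}
\item[(a)] $x\gets x+\eta\sum_j\alpha_jp^j$;
\item[(b)] $p^j\gets p^j-\alpha_jg_t$ for all $j$;
\item[(c)] $p^0,\dots,p^\nu$ are replaced by fresh $\cN(0,\theta I)$ vectors.
\end{enumerate}
We define $p_N$ by moves (a) and (b) alone.

\paragraph{Bounding the energy.}
Define the energy $H_t:=F(x_t)-F^\star+\frac\eta2\norm{p_t}^2$ and the temperature $\tau:=\eta\theta$. Move (c) injects fresh energy of order $\tau d$ at every step. The next lemma shows that the net effect of all $N$ injections is only $\cO(\tau d\log N)$.

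\begin{lemma}\label{lem:energy}
Let $N\ge2^{16}$, $\eta=256/(\mu N^2)$, and $\Xi:=J\tau d+\frac{1}{\mu N}\big(\Lambda^2+\frac1{Wb}\big)$. In an ideal epoch,
\[
 \bar H:=\max_{0\le t\le N}\E H_t\le\tfrac{32}{31}\big(F(x_{\rm in})-F^\star\big)+\cO(\Xi).
\]
\end{lemma}

\paragraph{Averaging.}
On average over an epoch, at most a fixed fraction of this energy is in the term $F(x_t)-F^\star$.

\begin{lemma}\label{lem:average}
Under the same assumptions, $\E F(\bar x)-F^\star\le\frac56\big(F(x_{\rm in})-F^\star\big)+\cO(\Xi)$.
\end{lemma}

\paragraph{Solving a rounded problem.}
Let $\cS_\Delta:=\{x:\varphi(x)\le\Delta\}$. We call a state $(x,M,\Delta)$ of Algorithm~\ref{alg:main} \emph{admissible} if $\varepsilon\le\Delta\le8$ and
\begin{equation}\label{eq:admissible}
 \norm M\le1/D,\qquad\varphi_M(x)\le\Delta,\qquad\min\varphi_M\le\Delta/2,\qquad\diam_M\cS_\Delta\le18D,
\end{equation}
where $\diam_M$ is the diameter in $\norm{\cdot}_M$. The next two lemmas assume that all states so far were admissible. Each lemma provides a \emph{success} event. The \emph{cost} of a call is the expected number of entries it sends, counted only on the event that it and all earlier calls succeed.

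\begin{lemma}\label{lem:solve}
Let $1/s$, $\Delta/\delta$, $r$ and $1/\beta'$ lie in $[1,\poly]$. Then \textsc{Solve}$(s,\delta,r,\beta')$ succeeds with probability at least $1-\beta'$, in which case its output $x'$ satisfies $\varphi_{sM}(x')\le\min\varphi_{sM}+\delta$. It takes $\poly$ rounds and $\cO\big(\frac{r}{\beta'W\delta^2}\big)+\poly$ oracle calls per worker. Its cost is $\cO(Wd\ell^4/r)+\sqrt W\poly$.
\end{lemma}

\paragraph{Learning the metric.}
Near the minimizer of $\varphi_M$, the matrix $Y$ gives one of two things. If it is small, it certifies that the error has halved. Otherwise its longest column is a direction in which $\cS_\Delta$ is thin.

\begin{lemma}\label{lem:estimate}
\textsc{Estimate} succeeds with probability at least $1-\beta/(8n)$, in which case $\norm{\hat Y-Y}_{\rm F}\le\Delta/(100dD)$. It takes one round and $\lceil\poly/(W\Delta^2)\rceil$ oracle calls per worker. Its cost is $\cO(W/n)+\sqrt W\poly$.
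\end{lemma}

\begin{lemma}\label{lem:metric}
As long as all calls succeed, the states of Algorithm~\ref{alg:main} are admissible, and the loop runs fewer than $n$ times.
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Stop the run, and return $0$, if the loop reaches $n$ iterations. By Lemmas~\ref{lem:solve}--\ref{lem:metric} and a union bound, all calls succeed with probability at least $1-\beta/2$. In the last call $s=\varepsilon/\Delta$. Convexity gives $\varphi_{sM}((1-s)x^\star+sz)\le s\varphi_M(z)$ for every $z$, so $\min\varphi_{sM}\le s\Delta/2=\varepsilon/2$. Hence the last iterate satisfies $\varphi(x)\le\varphi_{sM}(x)\le\varepsilon$, and~\eqref{eq:penalty} gives $f(\hat x)-f^\star\le\varepsilon$.

Inside the loop $\Delta>\Pi\varepsilon$. The loop and its shifts therefore take $\poly/(W\Pi^2\varepsilon^2)+\poly$ oracle calls per worker, where the polynomials do not depend on $\Pi$. We fix $\Pi\le\poly$ so that the first term is at most $1/(W\varepsilon^2)$. The last call and its shifts take $\cO(1/(\beta W\varepsilon^2))+\poly$ calls. This proves the bound on $T$.

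There are $\cO(\ell)$ calls of \textsc{Shift}, with $Wd$ entries each. Since $r=n$ inside the loop and $\sqrt W\poly\le W+\poly$, the total cost is $\cO(Wd\ell^4)+\poly$. We also stop the run when the number of entries exceeds $4/\beta$ times this bound. By Markov's inequality this adds at most $\beta/4$ to the failure probability.

Finally, all values of $\theta$ and $\gamma$ that we use lie between $2^{-\cO(\ell)}$ and $2^{\cO(\ell)}$. Until a call fails, the vectors to be encoded have second moments $2^{\cO(\ell)}$. By Markov's inequality and a union bound over the $W\poly$ possible entries, with probability at least $1-\beta/4$ each of them fits into $\cO(\ell)$ bits, including its header. Entries that do not fit are dropped. This proves the bound on $B$.\hfill$\Box$

\section{Conclusion}

Memory makes sparsification effective far beyond smooth problems. With one memory per time scale and a learned metric, every convex Lipschitz problem can be solved with linear speedup and an upload that is polylogarithmic in the accuracy. For many workers the upload matches the lower bound for mean estimation up to logarithmic factors.

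The main open question is the size of the additive term in $B$. We do not know its optimal exponent, or whether it can be removed when all workers share one objective. We also do not know whether logarithmic factors are needed in the leading term. The constants in our analysis are large, and we make no claim about practical performance.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Useful facts}

\begin{proof}[Proof of Lemma~\ref{lem:agg}]
(i) The coordinates are independent, so it suffices to prove the bound $\cO(\gamma)$ for one of them. Drop its index and rescale to $\theta=1$. Put $\kappa_w:=\sign(z^w)a^w$ and $\lambda_w:=|z^w|/(Wa^w)$. Then
\[
 \sum_w\lambda_w\kappa_w=\bar z,\qquad\sum_w\lambda_w\kappa_w^2\le\tfrac14,\qquad|\kappa_w|\le\gamma .
\]
Realize the counts as the values at time $1$ of independent Poisson processes $n^w(t)$ with rates $\lambda_w$. Let $X_t:=\sum_w\kappa_wn^w(t)$ and $V_t:=\sum_w\kappa_w^2n^w(t)$.

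Fix a Borel set, and let $U(m,v)$ be its probability under $\cN(m,v)$. We have $\partial_vU=\frac12\partial_m^2U$. For $v\ge\frac14$, the derivatives of $U$ of order at most three are bounded by an absolute constant. So for $v\ge\frac12$ and $|\kappa|\le\frac12$, Taylor's formula gives
\[
 U(m+\kappa,v-\kappa^2)-U(m,v)-\kappa\,\partial_mU(m,v)=\cO(|\kappa|^3).
\]
Consider the process $U(X_t+(1-t)\bar z,\,1-V_t)$, stopped when $V_t$ first exceeds $\frac12$. Its drift is $\cO(\sum_w\lambda_w|\kappa_w|^3)=\cO(\gamma)$. Hence its expectation at time $1$ is $U(\bar z,1)+\cO(\gamma)$. By Chebyshev's inequality it is stopped with probability at most $16\sum_w\lambda_w\kappa_w^4\le4\gamma^2$. If it is not stopped, its value at time $1$ is the conditional probability that the output lies in the set. This proves (i).

(ii) A coordinate with value $z=\dot z+\ddot z$ is sent with probability at most
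\[
 \min\Big\{1,\frac{|z|}{Wa}\Big\}\le\min\Big\{1,\frac{8z^2}{W\theta}\Big\}+\frac{2|z|}{W\gamma\sqrt\theta}
 \le\frac{16\dot z^2}{W\theta}+\frac{4|\ddot z|}{\sqrt{W\theta}}+\frac{2|\dot z|+2|\ddot z|}{W\gamma\sqrt\theta}.
\]
By Cauchy--Schwarz, the sum over coordinates and workers is at most $16\math s{X}+4\sqrt{Wd}\,\mathsf Y+2\sqrt d(\sqrt{\mathsf X}+\mathsf Y)/\gamma$. Finally, $2\sqrt{d\mathsf X}/\gamma\le\mathsf X+d/\gamma^2$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $\psi\ge0$ be convex and Lipschitz.
\begin{enumerate}
\item[(i)] $\psi\le\psi_{sM}\le\psi_M$ for $0<s\le1$. If $M'=M(I-\frac12ee^\top)$ with $\norm e=1$, then $\psi_{M'}\le\psi_M$ and $\norm u_{M'}^2=\norm u_M^2+3\lin{e,M^{-1}u}^2$.
\item[(ii)] $\norm{M^\top\nabla\psi_M(x)}\le\psi_M(x)$.
\item[(iii)] If $\psi_M(x)\le\Delta$ and $\psi_M(x)\le\inf\psi_M+\delta$, with $0<\delta\le\Delta$, then $\norm{M^\top\nabla\psi_M(x)}\le3\sqrt{\delta\Delta}$.
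\item[(iv)] There is $1\le\rho=\cO(d+\ell)$ such that $\E[\norm Z\,X]\le\rho\,\E X+\varepsilon$ for every random variable with $0\le X\le200(1+\norm Z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The function $s\mapsto\E\psi(x+sMZ)$ is convex and even, which gives the first claim. The matrix $I-\frac12ee^\top$ is a convex combination of $I$ and the reflection $I-2ee^\top$, and both preserve the law of $Z$. So $\psi_{M'}\le\psi_M$ by convexity. The last claim holds because $(I-\frac12ee^\top)^{-2}=I+3ee^\top$.

(ii) Integration by parts gives $M^\top\nabla\psi_M(x)=\E[\psi(x+MZ)\,Z/\norm Z]$.

(iii) Since $\norm{z\pm u}\ge\norm z\pm\lin{z/\norm z,u}$, we have $e^{-\norm{z+u}}+e^{-\norm{z-u}}\le2\cosh(\norm u)\,e^{-\norm z}$. So for $\norm u\le1$,
\[
 \psi_M(x+Mu)+\psi_M(x-Mu)\le2\psi_M(x)+2\Delta\norm u^2 .
\]
The left side is at least $2\psi_M(x)+\lin{M^\top\nabla\psi_M(x),u}-\delta$. Maximize over $\norm u=\sqrt{\delta/\Delta}$.

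(iv) The norm $\norm Z$ has the Gamma$(d,1)$ law, so $\E e^{\norm Z/2}=2^d$. The event $\norm Z>\rho$ therefore contributes $\cO(2^de^{-\rho/4})$ to $\E[\norm Z\,X]$.
\end{proof}

We also use $\E\norm Z=d$ and $\E\norm Z^2=d(d+1)$. By~\eqref{eq:penalty}, the set $\cS_\Delta$ has Euclidean diameter at most $17$ for $\Delta\le8$. In an admissible state $x\in\cS_\Delta$, and $\E\norm{MZ}\le d/D\le1$.

The next lemma controls the differences between the workers.

\begin{lemma}\label{lem:shift}
Suppose that all states up to $(x,M,\Delta)$ are admissible, and that \textsc{Shift} was last called in the state $(x^\circ,M^\circ,\Delta)$. There are convex Lipschitz functions $\psi^w\ge0$ such that $F^w-\psi^w$ is affine with slope $\nabla F^w_{M^\circ}(x^\circ)$, and for all $z\in\R^d$ and $0<s\le1$,
\[
 \psi^w(z)\le6(\norm{z-x^\circ}+1),\qquad
 \frac1W\sum_w\psi^w_{sM}(z)\le\varphi_{sM}(z)+\Delta\big(\norm{z-x^\circ}_M+\rho+1\big).
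\]
\end{lemma}
\begin{proof}
Let $X=x^\circ+M^\circ Z$ and $\psi^w(z):=\E[F^w(z)-F^w(X)-\lin{\nabla F^w(X),z-X}]$. This is nonnegative by convexity, and the first bound holds because $F^w$ is $3$-Lipschitz. Averaging over $w$ gives
\[
 \frac1W\sum_w\psi^w(z)-\varphi(z)=-\varphi_{M^\circ}(x^\circ)-\lin{\nabla\varphi_{M^\circ}(x^\circ),z-x^\circ}+\E\lin{\nabla\varphi(X),M^\circ Z}.
\]
The right side is affine in $z$, so smoothing does not change it. Its first term is nonpositive. By Lemma~\ref{lem:smooth}(ii) and (i), its second term is at most $\Delta\norm{z-x^\circ}_{M^\circ}\le\Delta\norm{z-x^\circ}_M$. By integration by parts its third term equals $\E[(\norm Z-d)\varphi(X)]$, which is at most $\rho\Delta+\varepsilon$ by Lemma~\ref{lem:smooth}(iv).
\end{proof}

\subsection{Analysis of one epoch}

Write $e_t:=\E F(x_t)-F^\star$. Note that $e_t\le\bar H$ and $\sum_j\alpha_j^2=2$.

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
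Optimality gives $\mu\norm{x_F}\le\Lambda$. So every subgradient of $F$ at $x$ has norm at most $2\Lambda+\mu\norm{x-x_F}$, and
\begin{equation}\label{eq:gradmoment}
 \E\norm{g_t}^2\le8\Lambda^2+4\mu e_t+\frac9{Wb}.
\end{equation}
In particular, by induction all states have finite second moments. Let $\Ent$ denote differential entropy, and put $\Ent_t:=\Ent(x_t,p_t)$. We follow the quantity $\E H-\tau\Ent(x,p)$ through the three moves. The inequalities below also show, by induction, that all entropies involved are finite.

Move (a) is a linear map of determinant one, so it preserves the entropy. By convexity it raises $\E H$ by at most $\eta\,\E\lin{g_t,v_{t-1}}$.

Move (b) raises $\E H$ by $-\eta\,\E\lin{g_t,v_{t-1}}+\eta\,\E\norm{g_t}^2$. It does not lower the entropy. Indeed, $g_t$ and $p_{t-1}$ are independent given $x_t$, so the new momenta $p'$ satisfy
\[
 \Ent(p'\mid x_t)\ge\Ent(p'\mid x_t,g_t)=\Ent(p_{t-1}\mid x_t,g_t)=\Ent(p_{t-1}\mid x_t).
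\]

Move (c) replaces a block $P\in\R^k$ of the state by an independent $\cN(0,\theta I)$ vector. By subadditivity, the entropy grows by at least $\frac k2\log(2\pi e\theta)-\Ent(P)$. Gibbs' inequality gives $\Ent(P)\le\frac k2\log(2\pi\theta)+\E\norm P^2/(2\theta)$. So $\tau\Ent$ grows by at least $\frac\eta2(k\theta-\E\norm P^2)$, which is exactly the growth of $\E H$.

Adding the three contributions, we obtain
\begin{equation}\label{eq:free}
 \E H_t-\tau\Ent_t\le\E H_{t-1}-\tau\Ent_{t-1}+\eta\,\E\norm{g_t}^2 .
\end{equation}

Next we bound the total growth of the entropy. Apply Gibbs' inequality with the Gaussian density proportional to $\exp\big(-(\mu\norm{x-x_F}^2+\eta\norm p^2)/(128\tau)\big)$. By strong convexity,
\[
 \Ent_t\le\frac{\E H_t}{64\tau}+\frac d2\log\frac{128\pi\tau}{\mu}+\frac{(J+1)d}2\log(128\pi\theta).
\]
Also $\Ent_0=\frac d2\log(2\pi e\eta^2\theta)+\frac{(J+1)d}{2}\log(2\pi e\theta)$. Since $\tau/(\mu\eta^2\theta)=N^2/256$, it follows that
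\[
 \tau(\Ent_t-\Ent_0)\le\bar H/64+\cO(J\tau d).
\]
The initial energy satisfies
\begin{align*}
 \E H_0&\le F(x_{\rm in})-F^\star+\Lambda\eta\sqrt{\theta d}+\tfrac12\mu\eta^2\theta d+\tfrac12(J+1)\tau d\\
 &\le F(x_{\rm in})-F^\star+\cO(\eta\Lambda^2+J\tau d).
\end{align*}
Now sum~\eqref{eq:free} and insert~\eqref{eq:gradmoment}. Using $\eta N=256/(\mu N)$ and $4\mu\eta N\le1/64$, we get $\bar H\le F(x_{\rm in})-F^\star+\bar H/32+\cO(\Xi)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
The momentum $p^J$ is never replaced, so $p_t^J=p_{t-1}^J-g_t$. Put $V_t:=\E\lin{p_t^J,x_t-x_F}$. Then $V_0=0$. Since $\norm{v_t}\le\sqrt2\norm{p_t}$,
\begin{align*}
 V_t-V_{t-1}&=\eta\,\E\lin{p^J_{t-1},v_{t-1}}-\E\lin{g_t,x_t-x_F}\\
 &\le\sqrt2\,\eta\,\E\norm{p_{t-1}}^2-e_t\ \le\ 3(\bar H-e_{t-1})-e_t .
\end{align*}
Moreover $\sqrt{\mu\eta}\,\norm{p_N}\norm{x_N-x_F}\le H_N$, so $-V_N\le N\bar H/16$. Summing over $t$ gives
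\[
 4\sum_{t=1}^Ne_t\le3N\bar H+\frac{N\bar H}{16}+3e_N\le\frac{25}8N\bar H .
\]
By convexity, $\E F(\bar x)-F^\star\le\frac{25}{32}\bar H$. Now apply Lemma~\ref{lem:energy} and note that $\frac{25}{31}<\frac56$.
\end{proof}

\subsection{Analysis of the full method}

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
\emph{The procedure.} Let
\[
 h(y):=\varphi_{sM}(x+DMy),\qquad\mu:=\delta/324,\qquad L:=D/s .
\]
By Lemma~\ref{lem:smooth}, $h(0)\le\Delta$ and $\norm{\nabla h}\le Lh$. Minimizers of $\varphi_{sM}$ lie in $\cS_\Delta$. So $h$ has a minimizer $y^\star$ with $\norm{y^\star}\le18$, and thus $\frac\mu2\norm{y^\star}^2\le\delta/2$.

As its stochastic gradient at $y$, worker $w$ uses $DM^\top g+\mu y$, where $g$ is an oracle answer at $x+DMy+sMZ$ for a fresh $Z$. Its variance is at most $9$, because $\norm{DM}\le1$. The worker's shift in these coordinates is $DM^\top q^w$.

Let $\Delta_k:=(7/8)^k\Delta$ and $\delta':=\beta'\delta/6$. Let $k^\star=\cO(\ell)$ be the first index with $\Delta_{k^\star}\le\delta'$. For a small absolute constant $c>0$, set
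\[
 K:=\Big(\frac{k^\star(1+L\sqrt{\Delta/\mu})}{c\beta'}\Big)^2,\qquad\Lambda:=LK\Delta .
\]
Let $N$ be the least power of two that is at least $\max\{2^{16},\Lambda^2/(c\mu\delta')\}$. Starting from $y=0$, run epochs $k=0,\dots,k^\star-1$, each from the output of the previous one, with
\[
 \eta=\frac{256}{\mu N^2},\qquad\eta\theta_k=\frac{c\Delta_k}{Jd},\qquad
 b_k=\Big\lceil\frac{r}{c\mu WN\Delta_k}\Big\rceil,\qquad\gamma=\frac{c\beta'}{dNk^\star}.
\]
Return $x'=x+DM\bar y$, where $\bar y$ is the last output. The numbers $K$, $N$ and $1/\gamma$ are at most $\poly$. The number of oracle calls per worker is $\sum_kNb_k=Nk^\star+\cO(r/(W\mu\delta'))$, as claimed.

\emph{An ideal run.} Let $\cU:=\{y:h(y)\le K\Delta\}$ and $\tilde h(y):=\inf_{y'}\{h(y')+\Lambda\norm{y-y'}\}$. The function $\tilde h$ is convex and $\Lambda$-Lipschitz, and $0\le\tilde h\le h$. On $\cU$ we have $\norm{\nabla h}\le\Lambda$, so there $\tilde h=h$ and $\nabla h\in\partial\tilde h$. Outside $\cU$ we have $\tilde h>K\Delta$, by convexity along segments from $0$. So at every $y$ the function $\tilde h$ has a subgradient of norm at most $L\tilde h(y)$. This gives $\tilde h(y)-\tilde h(y')\le L\tilde h(y)\norm{y-y'}$, and hence
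\begin{equation}\label{eq:sqrt}
 \tilde h(y)^{1/2}-\tilde h(y')^{1/2}\le L\,\tilde h(y)^{1/2}\,\norm{y-y'}\qquad\text{for all }y,y'.
\end{equation}

In the \emph{ideal run} the aggregation error is exactly Gaussian, and at points outside $\cU$ the workers use an exact subgradient of $F:=\tilde h+\frac\mu2\norm\cdot^2$. The shifts cancel, so this run consists of ideal epochs for $F$. We have $F(0)-F^\star\le\Delta$ and $F^\star\le\Delta$. In epoch $k$ we have $\Xi\le3c\Delta_k$. For small $c$, Lemma~\ref{lem:average} and induction show that epoch $k$ starts with expected error at most $\Delta_k$, and that $\E F(\bar y)-F^\star\le\delta'$. So $F(\bar y)-F^\star\le\delta/2$, except with probability $\beta'/3$.

By Lemma~\ref{lem:energy}, the iterates $y_t$ of each epoch satisfy $\E\tilde h(y_t)=\cO(\Delta)$ and $\E\norm{y_t-y_{t-1}}^2\le4\eta\,\E H_{t-1}=\cO(\eta\Delta)$. By~\eqref{eq:sqrt} and Cauchy--Schwarz,
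\[
 \E\max_{0\le t\le N}\tilde h(y_t)^{1/2}=\cO\big(\sqrt\Delta+LN\sqrt\eta\,\Delta\big)=\cO\big(\sqrt\Delta\,(1+L\sqrt{\Delta/\mu})\big).
\]
By Markov's inequality and the choice of $K$, the ideal run leaves $\cU$ with probability at most $\beta'/3$.

By Lemma~\ref{lem:agg}(i) we can couple the two runs so that they agree until the ideal run leaves $\cU$, except with probability $\cO(Nk^\star d\gamma)\le\beta'/3$. We say that the call succeeds if none of these three exceptions occurs. Then $\bar y\in\cU$, since $\cU$ is convex, and
\[
 h(\bar y)\le F(\bar y)\le F(y^\star)+\delta/2\le h(y^\star)+\delta .
\]

\emph{The cost.} Consider a message of the real run at level $\nu$ of epoch $k$. It suffices to count its entries on the event that all iterates so far lie in $\cU$. Decompose $c_\nu m^{w,\nu}=\dot z^w+\ddot z^w$, where $\dot z^w$ collects the sampling errors of the mini-batch gradients and of the shift. The former are martingale differences. The latter comes from at least $Nb_k\ge2^\nu b_k$ samples. Therefore $\E\norm{\dot z^w}^2=\cO(2^\nu/b_k)$. There are $N/2^{\nu+1}$ messages at level $\nu$, so the terms $\mathsf X$ of Lemma~\ref{lem:agg} have, over the epoch, expected sum
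\[
 \cO\Big(\frac{J^2N}{b_k\theta_k}\Big)=\cO\Big(\frac{J^3d}{\mu Nb_k\Delta_k}\Big)=\cO\Big(\frac{J^3Wd}{r}\Big).
\]

The vector $\ddot z^w$ is $c_\nu$ times a sum of at most $N$ terms. Up to a rounding error of norm at most $\varepsilon\le\Delta$, each term has the form
\[
 DM^\top\nabla\psi^w_{sM}(z)+\mu y,\qquad z=x+DMy,\quad y\in\cU,
\]
with $\psi^w$ from Lemma~\ref{lem:shift}. Here $\varphi(z)\le K\Delta$, so $x^\star+(z-x^\star)/K\in\cS_\Delta$. This gives $\norm y\le36K$ and $\norm{z-x^\circ}_M\le36KD$. By Lemmas~\ref{lem:smooth}(ii) and~\ref{lem:shift},
\[
 \frac1W\sum_w\norm{DM^\top\nabla\psi^w_{sM}(z)}\le\frac LW\sum_w\psi^w_{sM}(z)\le\Delta\cdot\poly .
\]
Since $\theta_k/J\ge\Delta^2/\poly$, we get $\mathsf Y\le\poly$. Lemma~\ref{lem:agg}(ii) now bounds the cost by $\cO(k^\star J^3Wd/r)+\sqrt W\poly$, and both $k^\star$ and $J$ are $\cO(\ell)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
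Let $P\le\poly$ be sufficiently large, and set $\theta=\Delta^2/P$, $\gamma=1/P$ and $b=\lceil P^2/(W\Delta^2)\rceil$. Each worker averages $b$ independent matrices $M^\top gZ^\top$, where $g$ is an oracle answer at $x+MZ$. The server obtains $\hat Y$ by applying $\agg_\theta$ to each column.

The sampling error of one worker has expected squared Frobenius norm $\cO(d^2/b)$. If the aggregation error were exactly Gaussian, we would therefore have
\[
 \E\norm{\hat Y-Y}_{\rm F}^2=\cO\big(d^2\theta+d^2/(Wb)\big)=\cO(d^2\Delta^2/P).
\]
The true law differs from this one by $\cO(d^2/P)$ in total variation. Markov's inequality gives the claimed accuracy.

For the cost, let $\dot z^w$ be the sampling error of a column and $\ddot z^w$ its mean. The terms $\mathsf X$ have expected sum $\cO(d^2/(b\theta))=\cO(d^2W/P)=\cO(W/n)$. Since $\E Z_i=0$, the mean of column $i$ is
\[
 \ddot z^w=\E\big[Z_iM^\top\nabla\psi^w(x+MZ)\big]=\E\big[\psi^w(x+MZ)\,(Z_iZ/\norm Z-\mathrm e_i)\big],
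\]
where $\mathrm e_i$ is the $i$th basis vector. Its norm is at most $\E[\psi^w(x+MZ)(\norm Z+1)]$. By Lemmas~\ref{lem:smooth}(iv) and~\ref{lem:shift}, the average of these norms over $w$ is at most $\Delta\cdot\poly$. So $\mathsf Y\le\poly$, and Lemma~\ref{lem:agg}(ii) applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:metric}]
Let $u$ be the number of updates of $M$ so far. We show by induction over the first $n$ iterations that the state is admissible and that
\begin{equation}\label{eq:diam}
 (\diam_M\cS_\Delta)^2\le(17D)^2+3u\,(50\rho d)^2 .
\end{equation}
For $u\le n$ the right side is at most $(18D)^2$. Initially $\varphi_M(0)\le1+3d/D\le4=\Delta/2$, so the claim holds.

After \textsc{Solve} we have $\varphi_M(x)\le\Delta/2+\delta\le\Delta$. Lemma~\ref{lem:smooth}(iii) gives $\norm{M^\top\nabla\varphi_M(x)}\le\Delta/(144D)$. Put $X=x+MZ$, and for $z\in\cS_\Delta$ define
\[
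 \Gamma_z:=\varphi(z)-\varphi(X)-\lin{\nabla\varphi(X),z-X}.
\]
Then $0\le\Gamma_z\le6(17+\norm Z)$. Since $\norm{z-x}_M\le18D$,
\begin{equation}\label{eq:bregman}
 0\le\E\Gamma_z\le\varphi(z)-\varphi_M(x)+\Delta/8+\tr Y .
\end{equation}

\emph{Case $\norm{\hat y}\le\Delta/(10d)$.} Every column of $Y$ has norm at most $0.11\Delta/d$, so $\tr Y\le\Delta/8$. Taking $z=x^\star$ in~\eqref{eq:bregman} gives $\varphi_M(x)\le\Delta/4$. Also $\Delta/2>\Pi\varepsilon/2\ge\varepsilon$ and $\cS_{\Delta/2}\subset\cS_\Delta$. Hence the claim holds after $\Delta$ is halved.

\emph{Case $\norm{\hat y}>\Delta/(10d)$.} Let $y=\E[Z_iM^\top\nabla\varphi(X)]$ be the column of $Y$ that corresponds to $\hat y$, and let $e=\hat y/\norm{\hat y}$. We have
\[
 \norm{y-\hat y}\le\frac{\norm{\hat y}}{10D},\qquad\tr Y\le2d\norm{\hat y},\qquad\varepsilon\le\Delta\le10d\norm{\hat y}.
\]
So~\eqref{eq:bregman} gives $\E\Gamma_z\le14d\norm{\hat y}$ for all $z\in\cS_\Delta$. For $z,z'\in\cS_\Delta$, using $\E Z_i=0$ and Lemma~\ref{lem:smooth}(iv),
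\[
 |\lin{y,M^{-1}(z-z')}|=\big|\E[Z_i(\Gamma_{z'}-\Gamma_z)]\big|\le28\rho d\norm{\hat y}+2\varepsilon\le48\rho d\norm{\hat y}.
\]
Replacing $y$ by $\hat y$ changes the left side by at most $1.8\norm{\hat y}$. Thus $|\lin{e,M^{-1}(z-z')}|\le50\rho d$. By Lemma~\ref{lem:smooth}(i), the update of $M$ preserves~\eqref{eq:diam} and does not increase $\varphi_M$. It does not increase $\norm M$ either. This completes the induction.

\emph{The number of iterations.} Let $A:=M^{-\top}M^{-1}$, so that initially $A=D^2I$. An update multiplies $\det A$ by $4$, and adds $3(M^{-\top}e)(M^{-\top}e)^\top$ to $A$. Since $\norm{M^{-\top}y}\le3\,\E|Z_i|\le3d$,
\[
 \norm{M^{-\top}e}\le\frac{30d^2}{\varepsilon}+\frac{\norm A^{1/2}}{10D}.
\]
So after the update the norm of $A$ is at most $(1+D^{-2})\norm A+5400d^4/\varepsilon^2$. After $u\le n\le D^2$ updates this gives $\norm A\le2^{14}D^2d^4/\varepsilon^2$. Comparing with $\det A=4^uD^{2d}$ yields
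\[
 u\le d\big(7+2\log_2d+\log_2(1/\varepsilon)\big)\le7d\ell .
\]
The level $\Delta$ is halved at most $\ell+2\le3d\ell$ times. So the loop ends after at most $10d\ell<n$ iterations.
\end{proof}

\section{The Lower Bound}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We follow the Fisher information method of~\cite{BHO}. Center $Q$ at $0$, and let $f^w(x)=-\lin{z,x}$. The oracle answers are $-X_{w,t}$, where the $X_{w,t}\sim\cN(z,\sigma^2I)$ are independent and $\sigma^2=G^2/(2d)$. Condition~\eqref{eq:oracle} holds for $\norm z\le G/2$. The score of worker $w$ is $U_w:=\sum_{t\le T}(X_{w,t}-z)/\sigma^2\sim\cN(0,\frac T{\sigma^2}I)$.

Fix $z$ and the randomness of the server. Let $\mathcal T$ be the list of all messages with their headers. It takes at most $2^{B+1}$ values and determines the output $\hat x\in Q$. Each value of $\mathcal T$ also determines all broadcasts and all silences. So the event that $\mathcal T$ takes this value is an intersection of events, each involving the data and randomness of one worker. Hence the scores remain independent given $\mathcal T$, and the vectors $\E[U_w\mid\mathcal T]$ are orthogonal in $L^2$.

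By the Donsker--Varadhan inequality for the Gaussian law, $\E\norm{\E[U_w\mid\mathcal T]}^2\le\frac{2T}{\sigma^2}I(U_w;\mathcal T)$. By independence, $\sum_wI(U_w;\mathcal T)\le B+1$. Also $\E\norm{\E[U_w\mid\mathcal T]}^2\le dT/\sigma^2$. With $m:=\min\{W,(B+1)/d\}$ we obtain
\[
 \E\Big\lVert\E\Big[\sum_wU_w\Bigm|\mathcal T\Big]\Big\rVert^2\le\frac{4d^2Tm}{G^2}.
\]

Now draw $z\sim\cN(0,\frac{a^2}dI)$. Gaussian integration by parts and Cauchy--Schwarz give
\[
 \E\lin{z,\hat x}=\frac{a^2}{d}\,\E\Big\langle\hat x,\sum_wU_w\Big\rangle\le\frac{Ra^2\sqrt{Tm}}{G}.
\]
On the other hand, if $\norm z\le G/2$, the guarantee of the protocol gives $\E[\lin{z,\hat x}\mid z]\ge0.4R\norm z-\varepsilon$. If $\norm z>G/2$, then $\lin{z,\hat x}\ge-R\norm z/2\ge0.4R\norm z-2R\norm z^2/G$. Since $\E\norm z\ge\frac34a$ and $\E\norm z^2=a^2$, we conclude that
\[
 \varepsilon\ge0.3Ra-\frac{Ra^2}{G}\big(2+\sqrt{Tm}\big).
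\]
Choosing $a=0.15G/(2+\sqrt{Tm})$ proves the claim.
\end{proof}

\end{document}
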